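# An Iterated Logarithm Law for Attack Damage in Sensor Switching Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller with an accurate but vulnerable sensor and a noisy but secure sensor must decide which one to use. For linear time-invariant (LTI) systems with bounded noise, Hespanhol, Porter, Vasudevan, and Aswani gave a switching rule that raises only finitely many false alarms and detects generalized replay attacks. We extend the false alarm guarantee to noise with finite fourth moments, and we add a guarantee against every causal attack. The latter requires that both sensors be read at every step and that the secure sensor satisfy a linear condition, for which observability suffices. Under our rule, an attack adds $O(\sqrt{N\log\log N})$ to the expected quadratic estimation error over $N$ steps, even if the attacker knows the watermark. Under a mild nondegeneracy condition, no rule with finitely many false alarms achieves a smaller order. For nondegenerate Gaussian noise we determine the optimal constant, which our rules approach arbitrarily closely. In that case we also show that every such rule suffers linear damage when the linear condition fails.

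**Index Terms.** Dynamic watermarking, observer switching control, law of the iterated logarithm

## I. Introduction

Cyber-physical systems act on measurements that an adversary may be able to alter. One defense is *dynamic watermarking*, in which the controller adds a private excitation to its input and checks that the measurements respond correctly [2]–[4]. Another is to carry a second sensor that is less accurate but out of the adversary's reach. Using that sensor requires a switching rule. A good rule should settle on the accurate sensor when there is no attack, and it should limit the harm done by any attack that it does not catch.

### A. Finite Sample Results for Dynamic Watermarking

Our starting point is the work of Hespanhol, Porter, Vasudevan, and Aswani [1]. Let $\pi_n$ be the residual of an observer driven by the vulnerable sensor, let $e_n$ be the watermark, and let $k'$ be a fixed lag. They monitor

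$$
\Phi_N^{(1)}=\frac1N\sum_{n=0}^{N-1}\big(\pi_n\pi_n^\top-\mathbb E[\pi_n\pi_n^\top]\big),\qquad
\Phi_N^{(2)}=\frac1N\sum_{n=0}^{N-1}\pi_ne_{n-k'-1}^\top, \tag{1}
$$

where the expectation is computed under no attack. An alarm is raised when either norm exceeds a threshold of order $\sqrt{\log N/N}$. Their main theorem [1, Theorem 5] says that, with bounded noise and no attack, there are almost surely finitely many alarms. They also prove detection of a class of generalized replay attacks. They do not bound the harm caused by a general attack.

Later work extended watermarking to time-varying systems [5] and to uncertain covariances [6]. Das, Ghosh, and Chatterjee [7] obtained finite sample error bounds for a fully observed plant with sub-Gaussian noise. Their detection guarantee covers attacks above a minimum size, and they leave open the damage done by attacks that stay below the threshold.

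### B. Secure Sensors and Observer Switching

Sensors known to be safe have been used to detect linear deception attacks [8], [9], and Bayesian rules for disabling sensors appear in [10]. The test closest to ours is that of Mishra et al. [11]. They compare a Kalman estimate with a block of later measurements, and they show that a fixed increase in average error is caught with high probability over a long enough window. We borrow the idea that later honest measurements reveal the error of an earlier estimate. On the attacker's side, [12], [13] study the tradeoff between distortion and Kullback–Leibler stealthiness. To our knowledge, the least damage compatible with finitely many false alarms has not been determined before.

Our first contribution is the sharp form of [1, Theorem 5]. Under finite fourth moments, the critical threshold for (1) has order $\sqrt{\log\log N/N}$, and we identify its constant (Theorem 1). This follows from classical martingale limit theory.

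Our main contribution is a rule that has finitely many false alarms and bounds the damage of every causal attack at every horizon (Theorem 2). It reads both sensors at all times and needs the linear condition (C) of Sect. IV. The expected damage over $N$ steps is at most

$$
(\sigma+\rho)\sqrt{2N\log\log N}+O(\sqrt N),
$$

where $\rho>0$ is arbitrary and $\sigma^2$ is the long-run variance of our statistic.

Our third contribution is a set of converses. They apply to all rules that switch between the two given observers and have finitely many false alarms, whatever watermark is used.

- The order $\sqrt{N\log\log N}$ cannot be improved, provided that a certain quadratic form of the sensor noise is not constant (Theorem 3).
- For nondegenerate Gaussian noise under (C), the optimal constant is the infimum of $\sigma$ over our statistics (Theorem 4).
- For nondegenerate Gaussian noise without (C), a single attack causes linear damage under every such rule (Theorem 5).

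The first two converses hold along infinitely many horizons, with an attack that depends on the horizon. Their change of measure follows Farrell's argument for one-sided sequential tests [14]. The projection argument in Theorem 4 is modeled on semiparametric efficiency theory [15].

### C. Outline

Sect. II collects notation and limit theorems, and Sect. III describes the switched system. Sect. IV analyzes the statistics (1) and introduces ours. Sect. V gives the switching rule and the main theorem. Sect. VI proves the converses, and Sect. VII gives two examples.

## II. Preliminaries

This section fixes notation and proves the two probabilistic lemmas used in the analysis of our rule.

### A. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|x\|_W^2=x^\top Wx$, and $\mathbb I$ for the identity. Set

$$
a_n=\sqrt{2n\log\log(n+16)}.
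$$

The letter $c$ denotes positive constants that depend on neither the horizon nor the attack, unless a particular family of attacks has been fixed.

A filter $X(z)=\sum_jX_jz^{-j}$ has real coefficients and acts by $(X\xi)_n=\sum_jX_j\xi_{n-j}$. We call $X_j$ its coefficient at lag $j$. The symbol $\int$ denotes the average over $|z|=1$, and $X^*$ is the conjugate transpose. Let $\mathsf T_n(X)$ be the block Toeplitz matrix $(X_{i-k})_{0\le i,k<n}$.

For matrix sequences of size $O(n)$ and bounded spectral norm, $\approx$ means that the difference has Frobenius norm $o(\sqrt n)$. This relation respects sums and products, and it forces traces to agree up to $o(n)$. For continuous $X$ and $Y$,

$$
\|\mathsf T_n(X)\|\le\max_{|z|=1}\|X(z)\|,\quad
\operatorname{tr}\mathsf T_n(X)=n\!\int\!\operatorname{tr}X,\quad
\mathsf T_n(X)\mathsf T_n(Y)\approx\mathsf T_n(XY). \tag{2}
$$

The last relation is immediate for trigonometric polynomials and extends by uniform approximation (see [16]).

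For $\lambda>1$, the Rényi divergence is $\mathrm R_\lambda(P'\|P)=\frac1{\lambda-1}\log\mathbb E_P[(dP'/dP)^\lambda]$. It is additive over products, does not increase under data processing, and dominates the Kullback–Leibler divergence [17]. Hölder's inequality gives

$$
P'(E)\le\big(P(E)\,e^{\mathrm R_\lambda(P'\|P)}\big)^{(\lambda-1)/\lambda}. \tag{3}
$$

Finally, suppose that $\omega$ stacks independent centered vectors with uniformly bounded dimensions and fourth moments. Expanding the square gives

$$
\operatorname{Var}(\omega^\top P\omega+\mathbf p^\top\omega)\le c\,(\|P\|_F^2+\|\mathbf p\|^2). \tag{4}
$$

### B. Iterated Logarithm Bounds

Let $\mathcal K$ be the set of absolutely continuous functions $\varphi$ on $[0,1]$ with $\varphi(0)=0$ and $\int_0^1\varphi'(t)^2dt\le1$. Each has total variation at most one. We use the martingale version of Strassen's law.

**Proposition 1** (Heyde and Scott [18]). *Let $T_n$ be the partial sums of a stationary ergodic martingale difference sequence with variance $\sigma^2<\infty$. Let $\varphi_n$ linearly interpolate the points $(k/n,T_k/a_n)$, $0\le k\le n$. Almost surely, $(\varphi_n)$ is relatively compact in the uniform norm, and its set of limit points is $\sigma\mathcal K$.*

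**Definition 1.** Let $S_{n+1}=FS_n+\omega_{n+1}$, where $F$ is Schur stable, the $\omega_n$ are i.i.d. and centered, and $S_1$ and $\omega_n$ have finite fourth moments. A *quadratic sequence* is a sequence $q_n=S_n^\top PS_n-\mu$, where $\mu=\lim_n\mathbb E[S_n^\top PS_n]$.

**Lemma 1.** *Let $q_n$ be a quadratic sequence and $T_n=\sum_{k=1}^nq_k$. The long-run variance $\sigma^2=\lim_n\operatorname{Var}(T_n)/n$ exists, and $\|\max_{k\le n}|T_k|\|_{L^2}\le c\sqrt n$. Moreover, $q_n=o(\sqrt n)$ almost surely, and the conclusion of Proposition 1 holds for $T_n$.*

*Proof.* The stationary solution $\bar S_n$ satisfies $S_n-\bar S_n=F^{n-1}(S_1-\bar S_1)$. Hence the corresponding sequence $\bar q_n$ has $\sum_n|q_n-\bar q_n|\in L^2$, and we may assume stationarity.

We use Gordin's decomposition [19]. Let $\bar P=P+F^\top\bar PF$ and $\phi_n=S_n^\top\bar PS_n$. Then $\mathbb E[\phi_{n+1}\mid\omega_k,k\le n]=\phi_n-q_n$. Therefore

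$$
q_n=m_{n+1}+\phi_n-\phi_{n+1},
$$

where $m_n$ is a stationary ergodic martingale difference sequence in $L^2$. The $\phi_n$ are identically distributed and square integrable. So $\mathbb E\max_{k\le n}\phi_k^2\le cn$, and $\phi_n=o(\sqrt n)$ almost surely by the Borel–Cantelli lemma. The same holds for $q_n$. The claims now follow, with $\sigma^2=\mathbb Em_n^2$, from Doob's inequality and Proposition 1. ∎

A switching rule sums a statistic over a set of times that depends on the data. The next lemma shows that a geometric waiting period makes this selection free to leading order.

Fix $\theta>1$. Call a binary sequence $\alpha$ *$\theta$-spaced* if $\alpha_{t-1}=1$ and $\alpha_t=0$ imply $\alpha_k=0$ for all $t\le k<\theta t$. Split $\{1\le k\le n:\alpha_k=1\}$ into maximal intervals, numbered backward from the latest. Then

$$
\text{the $i$th interval is contained in }[1,n\theta^{1-i}]. \tag{5}
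$$

**Lemma 2.** *Let $q_n$ be a quadratic sequence with long-run variance $\sigma^2$. Let $T_n^*$ be the maximum of $|\sum_{k=1}^{n'}\alpha_kq_k|$ over all $n'\le n$ and all $\theta$-spaced $\alpha$. Then $\|T_n^*\|_{L^2}\le c\sqrt n$, and $\limsup_nT_n^*/a_n\le\sigma$ almost surely.*

*Proof.* By (5), the $i$th interval contributes at most $2\max_{k\le n\theta^{1-i}}|T_k|$. This has $L^2$ norm at most $c\sqrt n\,\theta^{(1-i)/2}$, and summing over $i$ proves the first claim.

By Lemma 1, $\Xi=\sup_k|T_k|/a_k$ is almost surely finite. Fix $i_0$. The intervals with $i>i_0$ contribute at most $c\,\Xi\,\theta^{-i_0/2}a_n$ in total. The first $i_0$ intervals contribute at most

$$
\big(\sigma+2i_0\operatorname{dist}(\varphi_n,\sigma\mathcal K)\big)a_n,
$$

because functions in $\sigma\mathcal K$ have total variation at most $\sigma$. Let $n\to\infty$ and then $i_0\to\infty$. ∎

## III. LTI System with Two Observers

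We now describe the plant, the information available to each party, and the measure of damage.

### A. Formulation

Consider the system

$$
x_{n+1}=Ax_n+Bu_n+w_n,\qquad y_n=C_1x_n+\zeta_n+v_n,\qquad \check y_n=C_2x_n+\eta_n,
$$

where $x_n\in\mathbb R^p$, the initial state $x_0$ is known, and $v_n$ is the attack. Throughout, $w$, $\zeta$, and $\eta$ are independent i.i.d. sequences with zero mean and finite fourth moments. Their laws are known, and their covariances are $\Sigma_W$, $\Sigma_\zeta$, and $\Sigma_\eta$. By the *nondegenerate Gaussian case* we mean that all three are Gaussian with positive definite covariances.

Fix gains such that $A+BK$, $F_1=A+L_1C_1$, and $F_2=A+L_2C_2$ are Schur stable. Starting from $\hat x_0=\check x_0=x_0$, the controller runs

$$
\begin{aligned}
\hat x_{n+1}&=A\hat x_n+Bu_n+L_1(C_1\hat x_n-y_n),\\
\check x_{n+1}&=A\check x_n+Bu_n+L_2(C_2\check x_n-\check y_n),\\
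u_n&=K\big(\alpha_n\hat x_n+(1-\alpha_n)\check x_n\big)+e_n.
\end{aligned}
$$

The watermark $e_n$ is i.i.d. and centered with finite fourth moments, and it may be zero. Both parties may also randomize privately. The noise, the watermark, and the two private randomizations are mutually independent.

A *switching rule* chooses $\alpha_n\in\{0,1\}$ from the measurements before time $n$, the watermark, and the controller's randomization. We call it *admissible* if, when $v\equiv0$, almost surely $\alpha_n=1$ for all large $n$. This is the property that [1, Theorem 5] is designed to provide.

Put $\xi_n=(w_{n-1},\zeta_n,\eta_n)$, with $w_{-1}=0$ and all signals zero at negative times. Let $\mathcal F_n$ be generated by $\xi_0,\dots,\xi_n$, the entire watermark, and both randomizations. A *causal attack* is any sequence in which $v_n$ is $\mathcal F_n$-measurable. We impose no bound on its size.

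The observer errors $\delta_n=\hat x_n-x_n$ and $\gamma_n=\check x_n-x_n$ satisfy

$$
\delta_{n+1}=F_1\delta_n-w_n-L_1(\zeta_n+v_n),\qquad
\gamma_{n+1}=F_2\gamma_n-w_n-L_2\eta_n. \tag{6}
$$

The controller can compute

$$
\begin{aligned}
s_n&=y_n-C_1\check x_n=\zeta_n+v_n-C_1\gamma_n,\\
r_n&=\check y_n-C_2\check x_n=\eta_n-C_2\gamma_n,\\
d_n&=\hat x_n-\check x_n=\delta_n-\gamma_n.
\end{aligned}
$$

In these variables,

$$
d_{n+1}=F_1d_n-L_1s_n+L_2r_n,\qquad \gamma_{n+1}=A\gamma_n-L_2r_n-w_n. \tag{7}
$$

The input appears in none of these recursions, and the attack affects neither $\gamma$ nor $r$. A superscript $\circ$ marks the value that a signal would take with the same noise and $v\equiv0$.

The measurements can be reconstructed recursively from $(s,r)$ and the controller's own variables. Hence $\alpha_0,\dots,\alpha_n$ are functions of $(s_k,r_k)_{k<n}$, the watermark, and the controller's randomization.

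Two features differ from [1]. We switch between two running observers, rather than changing the gain of one observer. We also read the secure sensor while $\alpha_n=1$. Some such reading is needed to detect our attacks. Otherwise the attacker could report the output of a simulated plant with independent disturbances, which leaves the joint law of $y$ and the watermark unchanged.

### B. Damage

Fix a weight $W\succeq0$. The *damage* up to time $N$ is

$$
D_N=\sum_{n=1}^N\alpha_n\big(\|\delta_n\|_W^2-\|\delta_n^\circ\|_W^2\big).
$$

It is the extra error that the attack introduces into the estimates actually used for control.

For example, let $e\equiv0$, let $K$ be the optimal linear-quadratic gain with input weight $R_u$ and Riccati solution $P$, and let $W=K^\top(R_u+B^\top PB)K$. Completing the square shows that $\mathbb ED_N$ is then the extra expected control cost, with terminal weight $P$, relative to the same switching sequence run on honest data.

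We compare rules through their *damage constant*

$$
\chi=\limsup_{N\to\infty}\ \frac1{a_N}\sup_{v\text{ causal}}\mathbb E\,(D_N)_+ .
$$

## IV. Test Statistics for General LTI Systems

We begin with the statistics (1), in which $\pi_n=C_1\hat x_n-y_n$. The following theorem uses only the first recursion in (6), which is also the one analyzed in [1]. It does not use the secure sensor.

**Theorem 1.** *Let $v\equiv0$. For $j=1,2$, the constant*

$$
\sigma_j^2=\sup_{\|\mathbf p\|=\|\mathbf p'\|=1}\ \lim_{N\to\infty}N\operatorname{Var}\big(\mathbf p^\top\Phi_N^{(j)}\mathbf p'\big)
$$

*is finite, and almost surely $\limsup_NN\|\Phi_N^{(j)}\|/a_N=\sigma_j$. Hence the threshold $t\,a_N/N$ gives finitely many alarms almost surely if $t>\max(\sigma_1,\sigma_2)$, and infinitely many if $t<\max(\sigma_1,\sigma_2)$.*

*Proof.* Stack $\delta_n$ with a finite window of noise and watermark values to obtain a state as in Definition 1. The means in (1) converge geometrically. So $N\mathbf p^\top\Phi_N^{(j)}\mathbf p'$ is a partial sum of a quadratic sequence, up to a term that is bounded almost surely and in $L^2$. By Lemma 1, its absolute value divided by $a_N$ has limit superior equal to its long-run standard deviation.

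Applying this to countably many pairs that approach the supremum gives the lower bound $\sigma_j$. For the upper bound, take finite $\beta$-nets of the two unit spheres, with $\beta<1/2$. Then $\|\Phi\|\le(1-2\beta)^{-1}\max|\mathbf p^\top\Phi\mathbf p'|$, with the maximum taken over the nets. So the limit superior is finite and at most $\sigma_j/(1-2\beta)$. Let $\beta\to0$. ∎

To bound the damage we need a statistic that tracks it under every attack. The obstacle is the cross term in

$$
\|\delta_n\|_W^2=\|d_n\|_W^2+2d_n^\top W\gamma_n+\|\gamma_n\|_W^2, \tag{8}
$$

which the attacker influences and the controller cannot see. We estimate it from the secure residuals. Define

$$
\Pi=\sum_{k\ge0}(F_1^\top)^kWF_2^k,\qquad M=L_1^\top\Pi .
$$

**Definition 2.** An *audit* consists of an integer $h\ge1$ and matrices $G_j,Q_j$, $0\le j\le h$, such that

$$
XA=0\quad\text{and}\quad G_0=XL_2,\qquad\text{where } X=M-\sum_{j\ge1}G_jC_2F_2^{j-1}. \tag{9}
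$$

With $g_n=\sum_{j=0}^hG_jr_{n+j}$, its *score* at time $n\ge1$ is

$$
\ell_n=\|d_n\|_W^2+2s_{n-1}^\top g_{n-1}+\sum_{j=0}^hr_{n-1}^\top Q_jr_{n-1+j}-\mu,
$$

where the constant $\mu$ is chosen so that $\mathbb E\ell_n^\circ\to0$.

The sequence $\ell_n^\circ$ is quadratic, with state $(d_{n-1}^\circ,\gamma_{n-1},\xi_{n-1},\dots,\xi_{n+h})$. We write $\sigma^2$ for its long-run variance and set

$$
\sigma_*=\inf_{\text{audits}}\sigma .
$$

The terms involving $Q_j$ do not depend on the attack and serve only to reduce variance. For fixed $h$, minimizing $\sigma^2$ is a least squares problem with linear constraints.

Let $\mathcal N$ be the unobservable subspace of $(A,C_2)$. The condition that governs our results is

$$
Mx=0\quad\text{for all }x\in\mathcal N\cap\operatorname{range}A. \tag{C}
$$

If $(A,C_2)$ is observable, it holds for all weights and gains.

**Lemma 3.** *An audit exists if and only if (C) holds. For every audit, $g_n+M\gamma_{n+1}$ is a fixed linear combination of $\xi_{n+1},\dots,\xi_{n+h}$.*

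*Proof.* Output injection does not change the unobservable subspace. So every $C_2F_2^j$ vanishes on $\mathcal N$, and $\mathcal N=\ker O$, where $O$ stacks $C_2,C_2F_2,\dots,C_2F_2^{p-1}$.

If an audit exists and $Ax\in\mathcal N$, then $MAx=XAx=0$, which is (C). Conversely, (C) says that $\ker OA\subseteq\ker MA$. Hence $[G_1\ \cdots\ G_p]\,OA=MA$ has a solution, and (9) then determines $G_0$.

For $1\le j\le h$, (6) shows that $r_{n+j}+C_2F_2^{j-1}\gamma_{n+1}$ is a linear combination of $\xi_{n+1},\dots,\xi_{n+j}$. Up to such terms, $g_n+M\gamma_{n+1}$ therefore equals

$$
G_0r_n+X\gamma_{n+1}=XL_2r_n+X(A\gamma_n-L_2r_n-w_n)=-Xw_n .
$$

Finally, $w_n$ is a component of $\xi_{n+1}$. ∎

Let $Z_n=(d_n,s_{n-1},r_{n-1})$, which is $\mathcal F_{n-1}$-measurable, and let $\psi_n=d_{n-1}^\top F_1^\top\Pi\gamma_n$.

**Lemma 4.** *For every audit there are fixed matrices $\Lambda_0,\dots,\Lambda_h$ and a quadratic sequence $q_n$, none of which depends on the attack, such that under every attack*

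$$
\|\delta_n\|_W^2-\|\delta_n^\circ\|_W^2=\ell_n+2(\psi_n-\psi_{n+1})+2\sum_{j=0}^hZ_n^\top\Lambda_j\xi_{n+j}-q_n. \tag{10}
$$

*Proof.* By (6) and (7),

$$
\begin{aligned}
d_n^\top\Pi\gamma_n&=\psi_n-s_{n-1}^\top M\gamma_n+r_{n-1}^\top L_2^\top\Pi\gamma_n,\\
d_n^\top F_1^\top\Pi F_2\gamma_n&=\psi_{n+1}+d_n^\top F_1^\top\Pi(w_n+L_2\eta_n).
\end{aligned}
$$

Since $W=\Pi-F_1^\top\Pi F_2$, subtracting gives

$$
d_n^\top W\gamma_n=s_{n-1}^\top g_{n-1}+\nu_n+r_{n-1}^\top L_2^\top\Pi\gamma_n,
$$

where

$$
\nu_n=\psi_n-\psi_{n+1}-d_n^\top F_1^\top\Pi(w_n+L_2\eta_n)-s_{n-1}^\top(g_{n-1}+M\gamma_n).
$$

By Lemma 3, the last two terms together have the form $\sum_{j=0}^hZ_n^\top\Lambda_j\xi_{n+j}$.

By (8), the quantity $\|\delta_n\|_W^2-\ell_n-2\nu_n$ is a function of $\gamma$ and $r$ alone. It therefore takes the same value with and without the attack. This gives (10) with $q_n=\ell_n^\circ+2\nu_n^\circ$. That sequence is quadratic in the same state as $\ell_n^\circ$. Its mean tends to zero because $\mathbb E\psi_n^\circ$ converges and $Z_n^\circ$ is independent of $\xi_n,\dots,\xi_{n+h}$. ∎

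## V. A Switching Rule with Finite Sample Guarantees

We can now give the rule. Fix an audit and parameters $\rho>0$, $\theta>1$, $b\ge0$, and $\kappa>\lim_n\mathbb E\|Z_n^\circ\|^2$. Put $b_n=b+(\sigma+\rho)a_n$. An *alarm* occurs at time $n\ge1$ if at least one of the following holds:

$$
\sum_{k=1}^{n-h}\alpha_k\ell_k>b_n,\qquad
\|Z_n\|^2>b+\sqrt n,\qquad
\sum_{k=1}^n\|Z_k\|^2>b+\kappa n. \tag{11}
$$

**The rule sets $\alpha_n=1$ exactly when there is no alarm in the interval $(n/\theta,n]$.**

All quantities in (11) can be computed from measurements before time $n$, and the resulting sequence $\alpha$ is $\theta$-spaced. The first test counts only the times at which the vulnerable sensor is used. An attacker therefore cannot earn credit by reporting unusually good data while that sensor is ignored.

**Theorem 2.** *Consider the system of Sect. III, with noise having finite fourth moments, and suppose that (C) holds. The rule above has the following properties.*

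*(a) On the event $\sum_n\|v_n\|^2<\infty$, there are almost surely finitely many alarms. In particular, the rule is admissible. If $v\equiv0$, the probability that any alarm ever occurs tends to zero as $b\to\infty$.*

*(b) There is a constant $c$ such that, for every causal attack and every $N\ge1$,*

$$
\mathbb E\Big[\Big(\max_{n\le N}D_n-b_N\Big)_+^2\Big]\le cN. \tag{12}
$$

*In particular, $\chi\le\sigma+\rho$.*

*(c) For every causal attack and every $N\ge1$, we have $\sum_{n=1}^N\mathbb E\|x_n\|^2\le cN$.*

*Proof.* (a) First let $v\equiv0$. The first sum in (11) is at most the variable $T_n^*$ of Lemma 2 for the sequence $\ell^\circ$. By Lemmas 1 and 2, almost surely

$$
\limsup_n\frac{T_n^*}{a_n}\le\sigma,\qquad \|Z_n^\circ\|^2=o(\sqrt n),\qquad \lim_n\frac1n\sum_{k=1}^n\|Z_k^\circ\|^2<\kappa. \tag{13}
$$

So there are finitely many alarms. The variables in (13) do not depend on $b$. Hence there is no alarm at all once $b$ exceeds an almost surely finite random variable.

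Now suppose that $\sum_n\|v_n\|^2<\infty$. Then $\Delta_n=Z_n-Z_n^\circ$ is square summable, because $F_1$ is Schur stable. Also,

$$
|\ell_k-\ell_k^\circ|\le c\|\Delta_k\|\big(\|\Delta_k\|+\|Z_k^\circ\|+\|g_{k-1}\|\big).
$$

Lemma 1 gives $\sum_{k\le n}(\|Z_k^\circ\|^2+\|g_{k-1}\|^2)=O(n)$ almost surely. By the Cauchy–Schwarz inequality, $\sum_{k\le n}|\ell_k-\ell_k^\circ|=O(\sqrt n)=o(a_n)$. The last two statements in (13) also remain true with $Z_n$ in place of $Z_n^\circ$. So again there are finitely many alarms.

(b) There is no alarm at a time with $\alpha_k=1$. Consequently, on every sample path,

$$
\alpha_k\|Z_k\|^2\le b+\sqrt k,\qquad \sum_{k=1}^N\alpha_k\|Z_k\|^2\le b+\kappa N. \tag{14}
$$

Let $\Upsilon_n=\max_{k\le n+h}(\|r_k\|^2+\|\gamma_k\|^2)$. This variable does not depend on the attack. Bounding the maximum of the squares by their sum gives $\|\Upsilon_n\|_{L^2}\le c\sqrt n$ for $n\ge1$.

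Multiply (10) at time $k$ by $\alpha_k$ and sum over $k\le n$. We bound the four resulting sums uniformly in $n\le N$.

*Scores.* Let $t$ be the last time in $[1,n]$ with $\alpha_t=1$. If there is none, the sum is zero. Otherwise the first test did not fire at time $t$, so

$$
\sum_{k=1}^n\alpha_k\ell_k\le b_t+h\max_{k\le N}\alpha_k|\ell_k|\le b_N+c(\sqrt N+\Upsilon_N).
$$

The last step uses (14) and the definition of the score.

*Telescoping terms.* The $i$th interval $[t,t']$ in (5) contributes $2(\psi_t-\psi_{t'+1})$. By (7), $F_1d_{t-1}=d_t+L_1s_{t-1}-L_2r_{t-1}$. Hence

$$
|\psi_t|\le c\|Z_t\|\|\gamma_t\|,\qquad |\psi_{t'+1}|\le c\|Z_{t'}\|\|\gamma_{t'+1}\|.
$$

With $N_i=N\theta^{1-i}\ge1$, the contribution is at most $c(\sqrt{N_i}+\Upsilon_{N_i})$ by (14). The sum of these bounds over $i$ has $L^2$ norm at most $c\sqrt N$.

*Noise terms.* Fix $j$. Since $\alpha_kZ_k$ is bounded and $\mathcal F_{k-1}$-measurable, the sum $\sum_{k\le n}\alpha_kZ_k^\top\Lambda_j\xi_{k+j}$ is a martingale with respect to $(\mathcal F_{n+j})_n$. By (14), its second moment at time $N$ is at most $cN$. Doob's inequality bounds the $L^2$ norm of its maximum by $c\sqrt N$.

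*Attack-free terms.* Lemma 2 gives $\|\max_{n\le N}|\sum_{k\le n}\alpha_kq_k|\|_{L^2}\le c\sqrt N$.

Adding the four estimates proves (12). None of the constants depends on the attack.

(c) The closed loop is

$$
x_{n+1}=(A+BK)x_n+BK(\gamma_n+\alpha_nd_n)+Be_n+w_n .
$$

By (14), its input has expected energy at most $cN$ over $N$ steps. Schur stability of $A+BK$ completes the proof. ∎

By (12), with probability at least $1-\beta$ the damage stays below $b_N+\sqrt{cN/\beta}$ up to time $N$. Applying (12) along $N=2^k$ also gives $\limsup_ND_N/N\le0$ almost surely, for every causal attack.

The proofs of (b) and (c) are unchanged if further alarms are added. One can therefore keep the watermark tests of [1], with thresholds above the critical value in Theorem 1, and the combined rule remains admissible.

## VI. Lower Bounds on Attack Damage

We now show that Theorem 2 cannot be improved in the senses stated in the introduction. Throughout this section, $\bar D_n$ denotes the damage computed with $\alpha\equiv1$. The attacks we construct use only the noise and the attacker's own randomization, so keeping the watermark secret does not help against them.

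### A. Small Perturbation Attacks

The first step turns a family of weak attacks into a bound that holds for all admissible rules.

**Lemma 5.** *Let $v^\epsilon$ be causal attacks that depend only on the noise and the attacker's randomization. Let $P_n^\epsilon$ and $P_n$ be the laws of $(s_k,r_k)_{k<n}$ with and without the attack. Suppose there are $I,J>0$ such that the following hold as $\epsilon\to0$ and $n\to\infty$:*

1. *For every $\lambda>1$, $\ \mathrm R_\lambda(P_n^\epsilon\|P_n)\le\frac\lambda2(I+o(1))\epsilon^2n$.*
2. *$\mathbb E\bar D_n\ge(J+o(1))\epsilon n$, $\ \operatorname{Var}\bar D_n\le cn$, and $\sup_k\mathbb E\|\delta_k\|^2\le c$.*

*Then every admissible rule has $\chi\ge J/\sqrt I$.*

*Proof.* Fix $\beta\in(0,1)$ and $0<t<I^{-1/2}$, and choose $\lambda>1$ with $\lambda t^2I<1$. Let $\mathrm P$ denote probability under no attack. By admissibility, there is $n_0$ such that $\tau=\inf\{n\ge n_0:\alpha_n=0\}$ satisfies $\mathrm P(\tau<\infty)\le\beta$.

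Put $N_k=k!$ and $\epsilon_k=t\,a_{N_k}/N_k$, so that $\epsilon_k^2N_k\sim2t^2\log k$. Let $\mathrm P_k$ denote probability under $v^{\epsilon_k}$. The watermark and the controller's randomization are independent of $(s,r)$. By data processing, the first hypothesis therefore also bounds the divergence between the laws of $(\alpha_0,\dots,\alpha_n)$.

At horizon $N_{k-1}$ this divergence is $O(\log k/k)$. Pinsker's inequality gives

$$
\mathrm P_k(\tau\le N_{k-1})\le\beta+o(1).
$$

The events $E_k=\{N_{k-1}<\tau\le N_k\}$ are disjoint, so $\mathrm P(E_k)\le1/k$ for infinitely many $k$. Along these indices, (3) gives

$$
\mathrm P_k(E_k)\le\big(k^{-1+\lambda t^2I+o(1)}\big)^{(\lambda-1)/\lambda}\to0 .
$$

Hence $\mathrm P_k(\tau>N_k)\ge1-\beta-o(1)$ along a subsequence.

On the event $\tau>N_k$ we have $D_{N_k}\ge\bar D_{N_k}-\sum_{n<n_0}\|\delta_n\|_W^2$. Since $\sqrt N=o(a_N)$, the second hypothesis and the inequalities of Chebyshev and Markov show that the right side is at least $(tJ-o(1))a_{N_k}$ with probability tending to one. Thus $\chi\ge(1-\beta)tJ$. Let $\beta\to0$ and $t\to I^{-1/2}$. ∎

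The next theorem applies to all noise laws allowed in Sect. III, including the bounded laws of [1]. Define

$$
R=\sum_{k\ge0}L_1^\top(F_1^\top)^kWF_1^kL_1 .
$$

**Theorem 3.** *Every admissible rule has $\chi\ge\operatorname{Var}(\zeta_0^\top R\zeta_0)^{1/2}$. In particular, the order $\sqrt{N\log\log N}$ in Theorem 2 is optimal whenever $\zeta_0^\top R\zeta_0$ is not almost surely constant.*

*Proof.* Assume that the variance is positive. Take a bounded function $\phi$ with $\mathbb E\phi(\zeta_0)=0$ and $J=\mathbb E[\phi(\zeta_0)\,\zeta_0^\top R\zeta_0]>0$. The attacker draws i.i.d. vectors $\zeta_n'$ with density $1+\epsilon\phi$ relative to the law of $\zeta_0$, and sets $v_n=\zeta_n'-\zeta_n$.

The data are then the nominal function of $(w,\zeta',\eta)$. Therefore

$$
\mathrm R_\lambda(P_n^\epsilon\|P_n)\le\frac n{\lambda-1}\log\mathbb E\big[(1+\epsilon\phi(\zeta_0))^\lambda\big]=\frac\lambda2\big(I+O(\epsilon)\big)\epsilon^2n,
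$$

where $I=\mathbb E\phi(\zeta_0)^2$.

The covariance of $\zeta_n'$ is $\Sigma_\zeta+\epsilon\,\mathbb E[\phi(\zeta_0)\zeta_0\zeta_0^\top]+O(\epsilon^2)$, and its mean adds a nonnegative amount to $\mathbb E\|\delta_k\|_W^2$. So (6) gives $\mathbb E\bar D_n\ge(J+o(1))\epsilon n$. Stability of $F_1$ and (4) give the remaining hypotheses of Lemma 5. Hence $\chi\ge J/\sqrt I$. Finally, let $\phi(\zeta_0)$ converge in $L^2$ to $\zeta_0^\top R\zeta_0-\mathbb E[\zeta_0^\top R\zeta_0]$. ∎

For Gaussian noise, the upper and lower constants coincide.

**Theorem 4.** *In the nondegenerate Gaussian case, suppose that (C) holds. Then, for any watermark,*

$$
\inf_{\text{admissible rules}}\chi=\sigma_* .
$$

*Proof.* Theorem 2 shows that the infimum is at most $\sigma_*$. For the reverse inequality, let $\Sigma=\operatorname{diag}(\Sigma_W,\Sigma_\zeta,\Sigma_\eta)$. Let $\Psi_s,\Psi_r,\Psi_\delta,\Psi_\gamma$ be the causal filters from $\xi$ to $s^\circ,r,\delta^\circ,\gamma$. Put

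$$
\Psi=\begin{bmatrix}\Psi_s\\ \Psi_r\end{bmatrix},\quad
\mathsf E=\begin{bmatrix}\mathbb I\\0\end{bmatrix},\quad
\Psi_d=(z\mathbb I-F_1)^{-1}[-L_1\ \ L_2],\quad
\Gamma=-\Psi_d\mathsf E,\quad f=\Psi\Sigma\Psi^* .
$$

Note that $\Psi_\delta=\Psi_d\Psi+\Psi_\gamma$.

Let $V_n$ be the covariance of $(s_k^\circ,r_k)_{k<n}$. By (2), $V_n\approx\mathsf T_n(f)$. Any prescribed sequence $(s,r)$ is produced by the noise $\zeta_k=s_k$, $\eta_k=r_k$, $w_k=-L_2r_k$, which keeps $\gamma\equiv0$. Thus the map from noise to data has a bounded right inverse. Since $\Sigma\succ0$, it follows that $V_n\succeq c\mathbb I$ and $f\succeq c\mathbb I$. Multiplying $V_n\mathsf T_n(f^{-1})\approx\mathbb I$ by $V_n^{-1}$ gives $V_n^{-1}\approx\mathsf T_n(f^{-1})$.

*Step 1: Linear attacks.* Let $H$ be a causal filter with finitely many nonzero coefficients, and take $v^\epsilon=\epsilon H\xi$. Define

$$
\begin{gathered}
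f_H=\mathsf EH\Sigma\Psi^*+\Psi\Sigma H^*\mathsf E^\top,\\
I(H)=\tfrac12\int\operatorname{tr}\big[(f^{-1}f_H)^2\big],\qquad
J(H)=-2\int\operatorname{tr}(W\Gamma H\Sigma\Psi_\delta^*).
\end{gathered}
$$

Under this attack the data are centered Gaussian with covariance $V_n+\epsilon V_n'+\epsilon^2V_n''$. All three matrices have bounded norm, and $V_n'\approx\mathsf T_n(f_H)$. Let $t_i$ be the eigenvalues of $V_n^{-1/2}(\epsilon V_n'+\epsilon^2V_n'')V_n^{-1/2}$. They are uniformly $O(\epsilon)$, and (2) gives $\sum_it_i^2=(2I(H)+o(1))\epsilon^2n$. A Gaussian integral now yields

$$
\begin{aligned}
\mathrm R_\lambda(P_n^\epsilon\|P_n)
&=-\frac12\sum_i\Big[\log(1+t_i)+\frac{\log(1-(\lambda-1)t_i)}{\lambda-1}\Big]\\
&=\frac\lambda2\big(I(H)+o(1)\big)\epsilon^2n .
\end{aligned}
$$

Also, $\delta=\delta^\circ-\epsilon\Gamma H\xi$. Expanding the square and dropping the nonnegative $\epsilon^2$ term gives $\mathbb E\bar D_n\ge(J(H)+o(1))\epsilon n$. Stability and (4) give the other hypotheses of Lemma 5. Therefore every admissible rule satisfies

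$$
\chi\ge J(H)/\sqrt{I(H)}\qquad\text{whenever }I(H),J(H)>0. \tag{15}
$$

*Step 2: A dual problem.* Consider the real Hilbert space of square integrable Hermitian filters $\Theta$ of the same size as $f$, with inner product

$$
\langle\Theta,\Theta'\rangle=2\int\operatorname{tr}(\Theta f\Theta'f).
$$

Its norm $\|\cdot\|_f$ is equivalent to the usual $L^2$ norm. The filters $\Theta_H=\frac12f^{-1}f_Hf^{-1}$ form a linear subspace, and

$$
\|\Theta_H\|_f^2=I(H),\qquad \langle\Theta,\Theta_H\rangle=\int\operatorname{tr}(\Theta f_H).
$$

Let $\mathcal A$ be the set of $\Theta$ such that $\langle\Theta,\Theta_H\rangle=J(H)$ for all $H$.

*Step 3: Description of $\mathcal A$.* Write

$$
\Theta=\Psi_d^*W\Psi_d+\begin{bmatrix}\Omega&G\\G^*&Q\end{bmatrix},\qquad G(z)=\sum_{j\in\mathbb Z}G_jz^j. \tag{16}
$$

Then $\langle\Theta,\Theta_H\rangle-J(H)=2\int\operatorname{tr}(H\Sigma Y^*)$, where

$$
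Y=\mathsf E^\top\Theta\Psi+\Gamma^*W\Psi_\delta=\Omega\Psi_s+G\Psi_r+\Gamma^*W\Psi_\gamma .
$$

So $\Theta\in\mathcal A$ exactly when the coefficients of $Y$ vanish at all lags $j\ge0$. The block of $Y$ that acts on $\zeta$ is $\Omega$. Since $\Omega$ is Hermitian, this forces $\Omega=0$.

To interpret the remaining condition, use the stationary versions of $r$ and $\gamma$, driven by two-sided noise. The condition says that

$$
\sum_{j\in\mathbb Z}G_jr_{n+j}+\sum_{k\ge0}L_1^\top(F_1^\top)^kW\gamma_{n+1+k}
$$

has conditional mean zero given $(\xi_i)_{i\le n}$. By (6) and (7), the conditional mean of $\gamma_{n+1+k}$ is $F_2^k(A\gamma_n-L_2r_n)$. With $X$ defined as in (9), the condition becomes

$$
\sum_{j\le0}G_jr_{n+j}+X(A\gamma_n-L_2r_n)=0 .
$$

The coefficient of $\eta_n$ gives $G_0=XL_2$. The coefficient of $w_{n-1}$ then gives $XA=0$. What remains is $\sum_{j<0}G_jr_{n+j}=0$, which forces $G_j=0$ for $j<0$ because $f\succeq c\mathbb I$. These conditions are also sufficient.

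Thus $\mathcal A$ consists of the filters (16) in which $\Omega=0$, $Q$ is any Hermitian $L^2$ filter, and $G$ has square summable coefficients that are supported on $j\ge0$ and satisfy (9).

*Step 4: Audits are dense in $\mathcal A$.* Every audit gives an element $\Theta\in\mathcal A$, with $Q=\frac12\sum_j(Q_jz^j+Q_j^\top z^{-j})$. In particular, $\mathcal A$ is nonempty by Lemma 3.

Up to a constant, $\sum_{k=1}^n\ell_k^\circ$ is a quadratic form in $(s_k^\circ,r_k)_{k<n+h}$ with a symmetric matrix $\mathsf M_n\approx\mathsf T_{n+h}(\Theta)$. Its variance is $2\operatorname{tr}[(\mathsf M_nV_{n+h})^2]$. So (2) gives

$$
\sigma=\|\Theta\|_f. \tag{17}
$$

Now take any element of $\mathcal A$ and truncate the series for $G$ and $Q$. The constraints (9) prescribe the value of a continuous linear map from $\ell^2$ into a finite-dimensional space. The finitely supported sequences have the same image under this map as all of $\ell^2$, because their image is a dense subspace of a finite-dimensional space. The map therefore has a linear right inverse on its image, with values in the finitely supported sequences.

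Truncation violates (9) by an amount that tends to zero. The right inverse repairs this with a finitely supported correction that also tends to zero. So audits are dense in $\mathcal A$, and (17) gives $\sigma_*=\inf_{\Theta\in\mathcal A}\|\Theta\|_f$.

*Step 5: Projection.* Project any element of $\mathcal A$ orthogonally onto the closure of $\{\Theta_H\}$, and call the result $\Theta_*$. Its inner products with the $\Theta_H$ are unchanged, so $\Theta_*\in\mathcal A$ and $\|\Theta_*\|_f\ge\sigma_*$. If $\Theta_*=0$, there is nothing to prove. Otherwise choose filters $H$ with $\Theta_H\to\Theta_*$. Then

$$
\frac{J(H)}{\sqrt{I(H)}}=\frac{\langle\Theta_*,\Theta_H\rangle}{\|\Theta_H\|_f}\to\|\Theta_*\|_f\ge\sigma_*,
$$

and (15) completes the proof. ∎

### B. Invisible Attacks

When (C) fails, the attacker can exploit a component of the noise that the secure sensor never sees.

**Theorem 5.** *In the nondegenerate Gaussian case, suppose that (C) fails. There are a causal attack and a constant $c_0>0$ such that, for any watermark and every admissible rule, almost surely $\alpha_n=1$ for all large $n$, while $D_N/N\to c_0$ in probability.*

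*Proof.* Choose $\bar x$ with $A\bar x\in\mathcal N$ and $\bar m=MA\bar x\ne0$. Put $\bar\xi=(\bar x,0,-C_2\bar x)$, and scale $\bar x$ so that $\bar\xi^\top\Sigma^{-1}\bar\xi=1$. For $n\ge1$ let $\omega_n=\bar\xi^\top\Sigma^{-1}\xi_n$, and let $\omega_0=0$. The variables $\omega_1,\omega_2,\dots$ are i.i.d. standard normal and independent of the sequence $\xi_n-\bar\xi\omega_n$.

By (7), an impulse $\bar\xi$ at time $k$ produces, for $j\ge0$,

$$
\gamma_{k+j}=-A^j\bar x,\qquad r_{k+j}=0,\qquad s^\circ_{k+j}=C_1A^j\bar x .
$$

These responses decay geometrically, because $A$ agrees with $F_2$ on the invariant subspace $\mathcal N$. Hence

$$
s^\circ=\mathsf B\omega+\zeta+s',
$$

where $\mathsf B$ is a bounded causal convolution operator acting on $(\omega_n)_{n\ge1}$, and $\omega$, $\zeta$, and $(s',r)$ are independent.

Define $(\mathsf B'\omega)_n=(\mathsf B\omega)_n+\epsilon\bar m\omega_n$. Since $\Sigma_\zeta\succ0$, the operator

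$$
\operatorname{diag}(\Sigma_\zeta,\Sigma_\zeta,\dots)+\mathsf B\mathsf B^\top-\mathsf B'\mathsf B'^\top
$$

is bounded and positive definite for a small fixed $\epsilon>0$. The attacker privately draws a centered Gaussian sequence $\zeta'$ with this covariance and sets

$$
v_n=\epsilon\bar m\omega_n+\zeta_n'-\zeta_n .
$$

Then $s=\mathsf B'\omega+\zeta'+s'$, so $(s,r)$ has exactly the law of $(s^\circ,r)$. Every admissible rule therefore eventually keeps $\alpha_n=1$, and $D_N-\bar D_N$ is eventually constant.

It remains to compute $\bar D_N$. The vectors $d_n$ and $d_n^\circ$ have the same law, and $d_n-d_n^\circ=-\sum_jF_1^jL_1v_{n-1-j}$. The sequence $\gamma$ is independent of $\zeta$ and $\zeta'$, while $\mathbb E[\omega_{n-1-j}\gamma_n]=-F_2^jA\bar x$ for $0\le j\le n-2$. By (8),

$$
\mathbb E\big[\|\delta_n\|_W^2-\|\delta_n^\circ\|_W^2\big]
=2\epsilon\sum_{j=0}^{n-2}\bar m^\top L_1^\top(F_1^\top)^jWF_2^jA\bar x\ \longrightarrow\ 2\epsilon\|\bar m\|^2 .
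$$

Finally, $\bar D_N$ is a quadratic form in a Gaussian vector of dimension $O(N)$, and both its matrix and the covariance have bounded norm. So $\operatorname{Var}\bar D_N=O(N)$, and the claim holds with $c_0=2\epsilon\|\bar m\|^2$. ∎

## VII. Examples

Consider first the lane keeping model of [1], which has five states, $C_1=C_2=[\mathbb I_3\ \ 0]$, and uniformly distributed noise. There

$$
C_2A=\begin{bmatrix}1&0&0&\frac1{10}&0\\ \frac12&1&0&\frac1{40}&0\\0&0&1&0&\frac12\end{bmatrix}.
$$

Hence the matrix $O$ that stacks $C_2$ and $C_2F_2$ has rank five. For any weight and any stabilizing gains, an audit with $h=2$ is given by

$$
[G_1\ \ G_2]=M(O^\top O)^{-1}O^\top,\qquad G_0=0,\qquad Q_j=0 .
$$

Suppose that $W\succ0$. Since $A$ is not Schur stable, $L_1\ne0$ and so $R\ne0$. The sensor noise has a density, so $\zeta_0^\top R\zeta_0$ is not constant. Theorems 2 and 3 then give $0<\inf\chi<\infty$ for this vehicle.

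Next take $A=\frac12\mathbb I_2$, $C_1=W=\mathbb I_2$, $C_2=[1\ \ 0]$, $L_1=-A$, and $L_2=0$. The secure sensor is detectable, as required in [1]. However, $M=-\frac12\mathbb I_2$ and $\mathcal N$ is the second coordinate axis, so (C) fails. With nondegenerate Gaussian noise, Theorem 5 shows that every admissible rule suffers linear damage. Detectability alone is therefore not enough.

## VIII. Conclusion

When both sensors are read, the noise has finite fourth moments, and (C) holds, finitely many false alarms are compatible with $O(\sqrt{N\log\log N})$ expected damage under every causal attack. For nondegenerate Gaussian noise the picture is complete: the optimal damage constant is $\sigma_*$ when (C) holds, and linear damage is unavoidable when it fails.

Two questions remain open. For non-Gaussian noise, Theorems 2 and 3 bound the optimal constant but do not determine it. Our converses also let the attacker observe the noise causally. Against a less informed attacker, a secret watermark may lower the constant or compensate for the failure of (C).

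## References

[1] P. Hespanhol, M. Porter, R. Vasudevan, and A. Aswani, "Sensor switching control under attacks detectable by finite sample dynamic watermarking tests," arXiv:1909.00014, 2019.

[2] Y. Mo and B. Sinopoli, "Secure control against replay attacks," in *Proc. 47th Allerton Conf.*, 2009.

[3] B. Satchidanandan and P. R. Kumar, "Dynamic watermarking: Active defense of networked cyber-physical systems," *Proc. IEEE*, vol. 105, no. 2, 2017.

[4] P. Hespanhol, M. Porter, R. Vasudevan, and A. Aswani, "Dynamic watermarking for general LTI systems," arXiv:1703.07760, 2017.

[5] M. Porter, P. Hespanhol, A. Aswani, M. Johnson-Roberson, and R. Vasudevan, "Detecting generalized replay attacks via time-varying dynamic watermarking," arXiv:1909.08111, 2019.

[6] M. Olfat et al., "Covariance-robust dynamic watermarking," arXiv:2003.13908, 2020.

[7] S. Das, A. Ghosh, and D. Chatterjee, "Algorithmic detection of false data injection attacks in cyber-physical systems," arXiv:2511.18588, 2025.

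[8] Y. Li, L. Shi, and T. Chen, "Detection against linear deception attacks on multi-sensor remote state estimation," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 3, 2018.

[9] A. Gupta, A. Sikdar, and A. Chattopadhyay, "Quickest Bayesian and non-Bayesian detection of false data injection attack in remote state estimation," arXiv:2010.15785, 2020.

[10] A. Andersson and G. Dán, "Active Bayesian inference for robust control under sensor false data injection attacks," arXiv:2604.11410, 2026.

[11] S. Mishra, Y. Shoukry, N. Karamchandani, S. Diggavi, and P. Tabuada, "Secure state estimation against sensor attacks in the presence of noise," arXiv:1510.02462, 2015.

[12] C.-Z. Bai, F. Pasqualetti, and V. Gupta, "Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs," *Automatica*, vol. 82, 2017.

[13] S. Fang and Q. Zhu, "Fundamental stealthiness-distortion tradeoffs in dynamical systems under injection attacks: A power spectral analysis," arXiv:2012.02009, 2020.

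[14] R. H. Farrell, "Asymptotic behavior of expected sample size in certain one sided tests," *Ann. Math. Statist.*, vol. 35, 1964.

[15] A. van der Vaart, "On differentiable functionals," *Ann. Statist.*, vol. 19, 1991.

[16] R. M. Gray, "Toeplitz and circulant matrices: A review," *Found. Trends Commun. Inf. Theory*, vol. 2, no. 3, 2006.

[17] T. van Erven and P. Harremoës, "Rényi divergence and Kullback–Leibler divergence," *IEEE Trans. Inf. Theory*, vol. 60, no. 7, 2014.

[18] C. C. Heyde and D. J. Scott, "Invariance principles for the law of the iterated logarithm for martingales and processes with stationary increments," *Ann. Probab.*, vol. 1, no. 3, pp. 428–436, 1973.

[19] M. I. Gordin, "The central limit theorem for stationary processes," *Soviet Math. Dokl.*, vol. 10, 1969.
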